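# A short proof of conditional posterior contraction for the Vlasov–Fokker–Planck equation

Claude

*Autonomous unpublished manuscript*

## Summary

Noisy point values of a solution of the Vlasov–Fokker–Planck equation, or of its spatial marginal, are observed, and a rescaled Gaussian prior is placed on the unknown interaction potential. Under a regularity hypothesis and an entropy stability hypothesis on the equation, and for a ground truth in the reproducing kernel Hilbert space of the prior, it is shown in [1] that the posterior contracts around the observed function. We give a short, self-contained proof of this result with the same hypotheses, rate and regularisation sets. The proof uses no tests, covering numbers, isoperimetry or correlation inequality. It bounds the expected posterior mass directly by Hölder's inequality, and it treats the prior through a single quadratic functional. The resulting bound is exponential and holds at every sample size.

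## Introduction

We consider the phase-space probability density $f=f_W(t,q,p)$, with $t\in[0,T]$, $q\in\mathbb T^d$ and $p\in\mathbb R^d$, that solves

$$
\partial_t f+p\cdot\nabla_q f-\nabla_q(V+W*\rho)\cdot\nabla_p f=\gamma\nabla_p\cdot(pf+\beta^{-1}\nabla_p f),\qquad f(0)=\phi. \tag{VFP}
$$

Here $\rho=\rho_W=\int f_W\,dp$. The constants $\gamma,\beta>0$, the smooth potential $V$ and the initial density $\phi$ are known, and the interaction potential $W$ is unknown. The torus has unit volume, and $\lambda$ is the uniform law on $\mathcal X=[0,T]\times\mathbb T^d$. The data $D_N$ consist of $N$ independent design points and responses of one of two kinds:

i. *macroscopic:* $Y_i=\rho_W(t_i,q_i)+\epsilon_i$, with $(t_i,q_i)\sim\lambda$;

ii. *phase-space:* $Y_i=f_W(t_i,q_i,p_i)+\epsilon_i$, with $(t_i,q_i,p_i)\sim\lambda\otimes\nu$, where $\nu$ is a bounded, strictly positive probability density on $\mathbb R^d$.

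The errors $\epsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, independent of the design, and $\sigma>0$ is known.

Theorems 2.5 and 2.6 of [1] give posterior contraction rates for $\rho_W$ and $f_W$, conditionally on two hypotheses on (VFP) that we recall in Section 2. They extend work of Nickl, Pavliotis and Ray [2] on the overdamped equation. Both papers prove a Lipschitz estimate for the solution map and then invoke a general theorem of Nickl [3, Theorem 2.2.2], whose rescaled priors come from [4].

Most of the work lies in that theorem. It follows the scheme of [5, 6], which combines Hellinger tests built on a covering with a high-probability lower bound for the marginal likelihood. The conditions on the prior are checked by means of entropy bounds for Sobolev balls, the Li–Linde small-ball theorem, the Cameron–Martin formula, the Gaussian correlation inequality and Borell's isoperimetric inequality. Recent extensions such as [7] also proceed by testing and covering.

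We replace these ingredients by one observation. Let $p_w$ be the density of the data under the potential $w$, let $\bar p$ be its average under the prior, and let $W_0$ be the truth. The expected posterior density at $w$, relative to the prior, is $\int p_{W_0}p_w/\bar p$. This expression is *symmetric* in $W_0$ and $w$, and Hölder's inequality gives

$$
\int\frac{p_{W_0}p_w}{\bar p}\le\Big(\int\sqrt{p_{W_0}p_w}\Big)^{1/2}\Big(\int\frac{p_{W_0}^3}{\bar p^{\,2}}\Big)^{1/4}\Big(\int\frac{p_w^3}{\bar p^{\,2}}\Big)^{1/4}.
$$

The first factor is exponentially small when the regression functions of $w$ and $W_0$ are far apart. The other two are controlled by the prior mass near $W_0$ and near $w$, and one computation with independent normal variables bounds both. From the theory of Gaussian measures we need only Fernique's theorem and the Karhunen–Loève expansion.

The closest earlier argument known to us is that of Kleijn and Zhao [8, Sections 2–3]. They also treat the numerator and denominator of the posterior together, localise $\bar p$ to a set of positive prior mass, and use Hölder's inequality. Their proofs still pass through covers and minimax tests. The methods of Walker [9] and Zhang [10] avoid tests but, for the ordinary posterior, retain covers. Theorem 4.1 of [11] treats uniform priors on finite sets by a partitioning argument. Prior mass at the truth alone suffices for fractional posteriors [10, 12], which are different procedures from the one studied here. Discarding sets of exponentially small prior mass is an idea of Barron; see [13]. We have not found the symmetric bound above used for this purpose.

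Section 1 proves the statistical theorem, and Section 2 applies it to (VFP).

## 1. Bayesian nonlinear regression without tests

All functions are real, and $\|u\|_{H^s}^2=\sum_{k\in\mathbb Z^d}(1+4\pi^2|k|^2)^s|\hat u(k)|^2$. The $C^2$ norm is the sum of the supremum norms of the derivatives of order at most two. The parameter space $\mathcal W$ is a separable normed space, continuously embedded in the even, mean-zero functions of $C^2(\mathbb T^d)$.

Let $\mu$ be a probability measure on a design space and let $\mathcal G:\mathcal W\to L^2(\mu)$. We observe $D_N=(Y_i,X_i)_{i\le N}$, where $Y_i=\mathcal G(W_0)[X_i]+\epsilon_i$, the $X_i$ are i.i.d. with law $\mu$, and the errors are as above. Write $d_{\mathcal G}(v,w)=\|\mathcal G(v)-\mathcal G(w)\|_{L^2(\mu)}$.

**Definition 1.1.** The map $\mathcal G$ is *forward regular with index* $\kappa>0$ if for each $M>0$ there is $U>0$ such that

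$$
\|\mathcal G(w)\|_{L^\infty(\mu)}\le U,\qquad d_{\mathcal G}(v,w)\le U\|v-w\|_{H^{-\kappa}}
$$

for all $v,w\in\mathcal W$ with $C^2$ norm at most $M$.

Such a map is continuous on the separable space $\mathcal W$, so we may work with a jointly measurable version of $\mathcal G(w)[x]$. The data then have the strictly positive density

$$
p_w=\prod_{i\le N}(2\pi\sigma^2)^{-1/2}\exp\Big(-\frac{(y_i-\mathcal G(w)[x_i])^2}{2\sigma^2}\Big)
$$

with respect to $(dy\otimes\mu)^{\otimes N}$. In this section, integrals with no measure displayed are taken against this one, and $E_{W_0}$ is expectation under $p_{W_0}$. A prior $\Pi$ has posterior

$$
\Pi(A\mid D_N)=\int_A\frac{p_w}{\bar p}\,d\Pi(w),\qquad \bar p=\int_{\mathcal W}p_w\,d\Pi(w).
$$

### 1.1. Bounds on the expected posterior mass

Set $J(w)=\int p_w^3/\bar p^{\,2}$.

**Lemma 1.2 (Hölder bounds).** *For all Borel sets $A,B\subseteq\mathcal W$ with $\Pi(B)>0$, and all $w\in\mathcal W$,*

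$$
J(w)\le\Pi(B)^{-2}\sup_{v\in B}\int\frac{p_w^3}{p_v^2},\tag{J}
$$

$$
E_{W_0}\Pi(A\mid D_N)\le J(W_0)^{1/3}\,\Pi(A)^{2/3},\tag{Small}
$$

$$
E_{W_0}\Pi(A\mid D_N)\le\sup_{v\in A}\Big(\int\sqrt{p_{W_0}p_v}\Big)^{1/2}J(W_0)^{1/4}J(v)^{1/4}.\tag{Far}
$$

*Proof.* Let $\Pi_B$ be $\Pi$ conditioned on $B$. Then $\bar p\ge\Pi(B)\int p_v\,d\Pi_B(v)$, so Jensen's inequality gives $\bar p^{\,-2}\le\Pi(B)^{-2}\int p_v^{-2}\,d\Pi_B(v)$. Multiplying by $p_w^3$ and integrating proves (J).

The function $F=\Pi(A\mid\cdot)$ satisfies $0\le F\le1$ and $\int F\bar p=\Pi(A)$. Hölder's inequality therefore gives (Small):

$$
\int p_{W_0}F=\int\Big(\frac{p_{W_0}^3}{\bar p^{\,2}}\Big)^{1/3}\big(F^{3/2}\bar p\big)^{2/3}\le J(W_0)^{1/3}\,\Pi(A)^{2/3}.
$$

Finally, $\int p_{W_0}F=\int_A\big(\int p_{W_0}p_v/\bar p\big)\,d\Pi(v)$ by Tonelli's theorem, and

$$
\frac{p_{W_0}p_v}{\bar p}=\big(\sqrt{p_{W_0}p_v}\big)^{1/2}\Big(\frac{p_{W_0}^3}{\bar p^{\,2}}\Big)^{1/4}\Big(\frac{p_v^3}{\bar p^{\,2}}\Big)^{1/4}.
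$$

Hölder's inequality with exponents $2,4,4$ proves (Far). ∎

**Lemma 1.3 (Gaussian noise).** *For each $U>0$ there are $a,a'>0$, depending only on $U$ and $\sigma$, such that $\|\mathcal G(v)\|_{L^\infty(\mu)},\|\mathcal G(w)\|_{L^\infty(\mu)}\le U$ implies*

$$
\int\sqrt{p_vp_w}\le e^{-aNd_{\mathcal G}(v,w)^2},\qquad\int\frac{p_w^3}{p_v^2}\le e^{a'Nd_{\mathcal G}(v,w)^2}.
$$

*Proof.* Let $s\in\{1/2,3\}$ and $\zeta=s(s-1)/(2\sigma^2)$. By convexity, $e^{\zeta z}\le1+\theta z$ for $0\le z\le4U^2$, where $\theta=(e^{4\zeta U^2}-1)/(4U^2)$ has the sign of $\zeta$. Completing the square in each $y_i$, we obtain

$$
\int p_w^s\,p_v^{1-s}=\Big(\int e^{\zeta(\mathcal G(v)-\mathcal G(w))^2}d\mu\Big)^N\le\big(1+\theta\,d_{\mathcal G}(v,w)^2\big)^N\le e^{\theta Nd_{\mathcal G}(v,w)^2}.\qquad∎
$$

### 1.2. Gaussian process priors

The base prior is that of [1, Condition 2.1].

**Condition 1.4.** $\bar\Pi$ is a centred Gaussian Borel probability measure on $\mathcal W$. Its reproducing kernel Hilbert space (RKHS) $\mathcal H\subseteq\mathcal W$ embeds continuously in $H^{\alpha+1}(\mathbb T^d)$ for some $\alpha>1+d/2$.

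Given $\kappa>0$, put

$$
\delta_N=N^{-\frac{\alpha+1+\kappa}{2(\alpha+1+\kappa)+d}},\qquad m=N\delta_N^2,\qquad r=\frac{2(\alpha+1+\kappa)}d.
$$

Thus $m\ge1$, $r>1$ and $\delta_N^2=m^{-r}$. The prior $\Pi_N$ is the law of $\bar W/\sqrt m$, where $\bar W\sim\bar\Pi$. The regularisation sets of [1] are

$$
\mathcal W_{M,N}=\big\{W=W_1+W_2\in\mathcal W:\ \|W_1\|_{H^{-\kappa}}\le M\delta_N,\ \|W_2\|_{\mathcal H}\le M,\ \|W\|_{C^2}\le M\big\}.
$$

They are closed in $\mathcal W$, because closed balls of $\mathcal H$ are compact in $H^{-\kappa}$.

We use two classical facts about a centred Gaussian random element $Z$ [14, Chapters 2–3].

- *Fernique's theorem.* In a separable Banach space, $Ee^{c\|Z\|^2}<\infty$ for some $c>0$.
- *The Karhunen–Loève expansion.* In a separable Hilbert space, $Z=\sum_j\xi_je_j$ almost surely, with i.i.d. standard normal $\xi_j$. Here $(e_j)$ is a finite or infinite orthonormal basis of the RKHS that is also orthogonal in the ambient space, where the $\tau_j=\|e_j\|^2$ are positive and non-increasing. The RKHS is unchanged by a continuous injective embedding of the ambient space.

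We apply the first to $\bar W$ in $C^2(\mathbb T^d)$ and the second to $\bar W$ in $H^{-\kappa}(\mathbb T^d)$. Let $\mathcal W^\circ$ be the set of $w\in\mathcal W$ that have an expansion $w=\sum_jw_je_j$ in $H^{-\kappa}$. It is closed, contains $\mathcal H$ and has full prior mass. Under $\Pi_N$, the variables $\sqrt m\,w_j$ are i.i.d. standard normal. Define

$$
Q(w)=\|w\|_{C^2}^2+\sum_j\omega_jw_j^2,\qquad\omega_j=\min\{1,(m/j)^r\},\qquad\Theta_R=\{w\in\mathcal W^\circ:Q(w)\le R\}.
$$

**Lemma 1.5 (prior mass).** *Under Condition 1.4 there are $c>0$ and $C\ge1$ such that, for all $N\ge1$ and $R\ge1$:*

i) $\Theta_R\subseteq\mathcal W_{M,N}$ *for* $M=\sqrt{CR}$;

ii) $\Pi_N(\Theta_R^c)\le e^{(C-cR)m}$;

iii) *for some $S=S(R)\ge R$, independent of $N$, every $w\in\Theta_R$ admits a Borel set $B_w\subseteq\Theta_S$ with*

$$
\Pi_N(B_w)\ge e^{-Sm},\qquad\sup_{v\in B_w}\|v-w\|_{H^{-\kappa}}^2\le5CS\delta_N^2.
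$$

*Proof. Step 1: eigenvalues.* Given $j$, choose the integer $n\ge0$ with $(2n+1)^d\le j<(2n+3)^d$. On mean-zero functions, the equations $\hat h(k)=0$ for $|k|_\infty\le n$ amount to fewer than $j$ real linear conditions. Some $h\in\operatorname{span}(e_1,\dots,e_j)$ with $\|h\|_{\mathcal H}=1$ therefore satisfies them, and

$$
\tau_j\le\|h\|_{H^{-\kappa}}^2\le(n+1)^{-rd}\|h\|_{H^{\alpha+1}}^2.
$$

Since $n+1\ge j^{1/d}/3$ and $\mathcal H\hookrightarrow H^{\alpha+1}$, for $C$ large enough we have

$$
\tau_j\le Cj^{-r}=C\delta_N^2(m/j)^r.\tag{Eig}
$$

For $w\in\Theta_R$, take $W_2=\sum_{j\le m}w_je_j$. Then $\|W_2\|_{\mathcal H}^2\le R$ and $\|w-W_2\|_{H^{-\kappa}}^2=\sum_{j>m}\tau_jw_j^2\le CR\delta_N^2$. This proves i).

*Step 2: the tail.* We have $\sum_j\omega_j\le\int_0^\infty\min\{1,(m/x)^r\}\,dx=mr/(r-1)$, and $Ee^{\omega_j\xi_j^2/4}=(1-\omega_j/2)^{-1/2}\le e^{\omega_j/2}$. By Fernique's theorem, choose $0<c\le1/8$ with $Ee^{2c\|\bar W\|_{C^2}^2}<\infty$. After enlarging $C$, the Cauchy–Schwarz inequality gives

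$$
\int e^{cmQ}\,d\Pi_N\le\big(Ee^{2c\|\bar W\|_{C^2}^2}\big)^{1/2}\prod_je^{\omega_j/4}\le e^{Cm}.
$$

Markov's inequality proves ii).

*Step 3: a box around $w$.* For $\xi$ standard normal, $x\in\mathbb R$ and $0<\eta\le1$,

$$
P(|\xi-x|\le\eta)\ge\frac{2\eta}{\sqrt{2\pi}}\,e^{-(|x|+1)^2/2}\ge\eta\,e^{-2-x^2}.
$$

As in the classical small-ball computation for Gaussian series, consider the box

$$
I_w=\big\{v\in\mathcal W^\circ:\ \sqrt m\,|v_j-w_j|\le(j/m)^{r/2}\text{ for all }j\le m\big\}.
$$

Let $l\le m$ be the number of constraints. By independence and the inequality $m^l/l!\le e^m$,

$$
\Pi_N(I_w)\ge(l!/m^l)^{r/2}\,e^{-2m-mR}\ge e^{-(R+2+r/2)m}.
$$

Choose $S$ so that both $S$ and $cS-C$ are at least $R+3+r/2$, and set $B_w=I_w\cap\Theta_S$. By ii) and $e^m\ge2$,

$$
\Pi_N(B_w)\ge e^{-(R+2+r/2)m}-e^{-(R+3+r/2)m}\ge e^{-Sm}.
$$

For $v\in B_w$, we use (Eig) and split the sum at $j=m$:

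$$
\|v-w\|_{H^{-\kappa}}^2\le C\delta_N^2\sum_j(m/j)^r(v_j-w_j)^2\le C\delta_N^2\big(1+2Q(v)+2Q(w)\big)\le5CS\delta_N^2.\qquad∎
$$

### 1.3. Contraction for forward regular maps

**Theorem 1.6 (posterior contraction).** *Let $\mathcal G$ be forward regular with index $\kappa>0$, let Condition 1.4 hold, and let $W_0\in\mathcal H$. For every $b>0$ there are $M,L>0$ such that, for all $N\ge1$,*

$$
E_{W_0}\Pi_N\big(W\notin\mathcal W_{M,N}\ \text{ or }\ d_{\mathcal G}(W,W_0)>L\delta_N\ \big|\ D_N\big)\le2e^{-bN\delta_N^2}.
$$

*Proof.* We use Lemma 1.2 with $\Pi=\Pi_N$. All constants below are independent of $N$.

*Step 1: the size of $J$.* Let $R\ge1$ and $w\in\Theta_R$. Both $w$ and the elements of $B_w$ have $C^2$ norm at most $\sqrt S$. With $U$ the corresponding constant of Definition 1.1, we have $Nd_{\mathcal G}(v,w)^2\le5CSU^2m$ for $v\in B_w$. Hence (J) with $B=B_w$ and Lemma 1.3 give

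$$
\sup_{w\in\Theta_R}J(w)\le e^{K(R)m},\qquad K(R)=2S+5a'CSU^2.
$$

*Step 2: outside $\Theta_R$.* Put $R_0=1+\|W_0\|_{C^2}^2+\|W_0\|_{\mathcal H}^2$, so that $W_0\in\Theta_{R_0}$ for every $N$. By (Small) and Lemma 1.5 ii),

$$
E_{W_0}\Pi_N(\Theta_R^c\mid D_N)\le e^{(K(R_0)+2C-2cR)m/3}.
$$

Fix $R\ge R_0$ so large that this is at most $e^{-bm}$.

*Step 3: inside $\Theta_R$.* Let $A=\{w\in\Theta_R:d_{\mathcal G}(w,W_0)>L\delta_N\}$. The map $\mathcal G$ is uniformly bounded on $\Theta_R$, which contains $W_0$. By (Far), Lemma 1.3 and Step 1, there is $a>0$, independent of $L$, with

$$
E_{W_0}\Pi_N(A\mid D_N)\le e^{(K(R)-aL^2)m/2}.
$$

For large $L$ this is at most $e^{-bm}$. By Lemma 1.5 i), the event in the theorem with $M=\sqrt{CR}$ is contained in $\Theta_R^c\cup A$. ∎

**Remark 1 (on the absence of an entropy condition).** The complexity of $\Theta_R$ is controlled by Lemma 1.5 iii), which bounds the prior mass near *every* point of $\Theta_R$. Such a bound implies a packing bound, since the sets $B_w$ around well-separated points are disjoint. Inequality (Far) uses the mass bound directly, so a cover never has to be constructed.

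## 2. Conditional posterior contraction for the kinetic equation

### 2.1. Hypotheses on the solution maps

Fix $\kappa>0$. The following are Assumptions 2.2 and 2.3 of [1], with the constants of the former merged into one. They are stated there with the $W^{2,\infty}$ norm, which agrees with the $C^2$ norm on $\mathcal W$. The conditions that [1] places on $\phi$ enter our proof only through these assumptions.

**Assumption 2.1 (well-posedness and regularity).** For each $M>0$ there is $U>0$ with the following property. Whenever $W\in\mathcal W$ and $\|W\|_{C^2}\le M$, equation (VFP) has a unique classical solution $f_W\ge0$, each $f_W(t)$ is a probability density, and

$$
\sup f_W\le U,\qquad\sup_{t\le T}\|\rho_W(t)\|_{L^\infty}\le U,\qquad\|\rho_W\|_{L^2(0,T;H^{\kappa+1})}\le U.
$$

**Assumption 2.2 (entropy stability).** For $W_1,W_2\in\mathcal W$, write $f_i=f_{W_i}$, $\rho_i=\rho_{W_i}$ and $F_i=\nabla W_i*\rho_i$. For all $t\le T$,

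$$
H(f_1(t)\mid f_2(t)):=\int f_1(t)\log\frac{f_1(t)}{f_2(t)}\,dq\,dp\le\frac\beta{4\gamma}\int_0^t\!\!\int|F_1-F_2|^2f_1\,dq\,dp\,ds.\tag{H}
$$

### 2.2. Forward regularity of the solution maps

The next lemma is [1, Lemma 2.4], which adapts [2, Lemma 3]. We follow the strategy of those proofs. Running the Grönwall argument in $L^2$ removes the need for Pinsker's inequality and the Hellinger distance.

**Lemma 2.3 (conditional forward regularity).** *Under Assumptions 2.1 and 2.2, the maps $W\mapsto\rho_W\in L^2(\lambda)$ and $W\mapsto f_W\in L^2(\lambda\otimes\nu)$ are forward regular with index $\kappa$.*

*Proof.* Boundedness is part of Assumption 2.1. Let $\|W_1\|_{C^2},\|W_2\|_{C^2}\le M$, and set $\Phi(t)=\int_0^t\|F_1-F_2\|_{L^2(\mathbb T^d)}^2\,ds$. This is finite because $|F_i|\le M$.

*Step 1: from entropy to $L^2$.* The second derivative of $x\log x$ is at least $1/U$ on $(0,U]$, so

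$$
(x-y)^2\le2U\big(x\log(x/y)-x+y\big),\qquad0\le x,y\le U.
$$

Integrate this inequality for the pair $f_1(t),f_2(t)$ and for the pair $\rho_1(t),\rho_2(t)$. Jensen's inequality in $p$ gives $H(\rho_1(t)\mid\rho_2(t))\le H(f_1(t)\mid f_2(t))$. By (H) and $\rho_1\le U$, it follows that

$$
\max\big\{\|f_1(t)-f_2(t)\|_{L^2(dq\,dp)}^2,\ \|\rho_1(t)-\rho_2(t)\|_{L^2}^2\big\}\le\Lambda\Phi(t),\qquad\Lambda=\frac{\beta U^2}{2\gamma}.\tag{L}
$$

*Step 2: Grönwall's inequality.* Write $F_1-F_2=\nabla W_1*(\rho_1-\rho_2)+\nabla(W_1-W_2)*\rho_2$. Young's inequality for the first term and Parseval's identity for the second give, at almost every time,

$$
\|F_1-F_2\|_{L^2}\le M\|\rho_1-\rho_2\|_{L^2}+\|\rho_2\|_{H^{\kappa+1}}\|W_1-W_2\|_{H^{-\kappa}}.
$$

Square, integrate in time, and use (L) and Assumption 2.1:

$$
\Phi(t)\le2M^2\Lambda\int_0^t\Phi(s)\,ds+2U^2\|W_1-W_2\|_{H^{-\kappa}}^2.
$$

Hence $\Phi(T)\le2U^2e^{2M^2\Lambda T}\|W_1-W_2\|_{H^{-\kappa}}^2$. Averaging (L) over $t$ and using $\|\nu\|_\infty<\infty$ proves both Lipschitz bounds. ∎

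### 2.3. Posterior contraction theorems

We now obtain Theorems 2.5 and 2.6 of [1].

**Theorem 2.4 (macroscopic observations).** *Let Condition 1.4 and Assumptions 2.1 and 2.2 hold, and let the data follow model i. with $W_0\in\mathcal H$. For all sufficiently large $M$ and $L$,*

$$
\Pi_N\big(W\in\mathcal W_{M,N}:\ \|\rho_W-\rho_{W_0}\|_{L^2(\lambda)}\le L\delta_N\ \big|\ D_N\big)\longrightarrow1
$$

*in probability as $N\to\infty$.*

**Theorem 2.5 (phase-space observations).** *Let Condition 1.4 and Assumptions 2.1 and 2.2 hold, and let the data follow model ii. with $W_0\in\mathcal H$. For all sufficiently large $M$ and $L$,*

$$
\Pi_N\big(W\in\mathcal W_{M,N}:\ \|f_W-f_{W_0}\|_{L^2(\lambda\otimes\nu)}\le L\delta_N\ \big|\ D_N\big)\longrightarrow1
$$

*in probability as $N\to\infty$.*

*Proof of Theorems 2.4 and 2.5.* By Lemma 2.3, Theorem 1.6 applies to both models. With $b=1$, it bounds the expected posterior mass of the complementary event by $2e^{-N\delta_N^2}$, which tends to zero. Markov's inequality gives convergence in probability. The events in the statements only grow when $M$ or $L$ is increased. ∎

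**Remark 2 (on the mode of convergence).** Since $N\delta_N^2=N^{1/(r+1)}$, the bounds of Theorem 1.6 are summable in $N$. Both theorems therefore hold almost surely along a single infinite sequence of observations. Moreover, $M$ and $L$ depend on $W_0$ only through $R_0$, and $\mathcal H\hookrightarrow H^{\alpha+1}\hookrightarrow C^2$. The bound of Theorem 1.6 is thus uniform over balls of $\mathcal H$.

**Remark 3 (on the scope of the results).** As in [1], Assumptions 2.1 and 2.2 are hypotheses of the theorems and are not verified here. The rates concern $\rho_W$ and $f_W$. A rate for $W$ itself would need an additional stability estimate.
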